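# RESOLUTION OF NEARBY JUMP CURVES

Claude

*Autonomous unpublished manuscript*

SUMMARY. A jump curve of bounded curvature in a regression surface cannot be located more accurately than order $n^{-2/3}$ from $n$ evenly spread observations. We ask what can be learned about several jump curves lying within that distance of each other. We assume that one design point is drawn at random from each of $n$ small cells, that the errors are normal with known variance, that the continuous part of the surface is Lipschitz, and that the jumps and their sum are bounded away from zero. Three critical separations appear, all much smaller than $n^{-2/3}$. The one for telling one curve from two is $n^{-5/6}$. The one for counting up to $Q$ curves is $n^{-3/4}$ for every fixed $Q\ge4$, and is within a factor $(\log n)^{1/4}$ of this for $Q=3$. The one for estimating the gaps between three or more parallel curves, when the gaps are of comparable size, is $n^{-8/11}$. The three estimators use single observations, pairs and nearly collinear triples respectively, and minimax lower bounds show that the exponents cannot be improved.

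*AMS subject classifications.* Primary 62G08; secondary 62C20, 62H35.
*Key words and phrases.* Jump regression function; number of jump curves; super-resolution; minimax rate; bispectrum.

## 1. Introduction

A fault drawn as one line on a geological map is often a narrow zone containing several breaks, with thin slices of rock between them. Likewise, an edge in an image may hide a thin coating. When the data are too sparse to say where each break is, it is natural to expect that they cannot say how many breaks there are or how far apart they lie. We show that they often can, and we determine when.

We first recall what is known about a single curve. Qiu (1997) estimated it by the rotational difference kernel estimator (RDKE), which maximizes a difference of two one-sided kernel averages over all directions. Garlipp and Müller (2007) gave a robust version, and Bengs *et al.* (2019) derived confidence sets from it. For a twice differentiable curve, the minimax rate of location is $n^{-1/2}$ on a regular grid and $n^{-2/3}$ on a randomized design (Korostelev and Tsybakov, 1993). Finer results for grids are in Hall and Raimondo (1998). Less regular jump sets were treated recently by Henneuse (2024) and Kim and Ohn (2026).

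At the end of his Section 2, Qiu (1997) considered the model with several curves,

$$Z_i=f(x_i,y_i)+\varepsilon_i,\quad i=1,\dots,n,\qquad f(x,y)=g(x,y)+\sum_{j=1}^qC_j(x)I_{y>\phi_j(x)},\qquad\ldots(1.1)$$

where $\phi_1<\dots<\phi_q$. He found one curve, removed a neighbourhood of it of the size of the window, and searched again. Any method that locates the curves one at a time needs them to be farther apart than its error of location. Our question is how close they may really be. We have not seen this question studied.

The errors $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and are independent of the design. The design satisfies the following randomized form of Qiu's assumption (A), in which $M\ge2$ is a constant.

(A\*) The square $[0,1]^2$ is partitioned into cells $\Delta_1,\dots,\Delta_n$ of area $1/n$ and diameter at most $Mn^{-1/2}$. The points $X_i=(x_i,y_i)$ are independent, and $X_i$ is uniform on $\Delta_i$.

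Fix an integer $Q\ge2$, and let $0<\delta=\delta_n\le n^{-2/3}$. Denote by $\mathcal F_n(Q,\delta)$ the class of surfaces (1.1) with $1\le q\le Q$ which satisfy the following conditions everywhere.

(i) The functions $g$ and $C_j$ are bounded by $M$ and Lipschitz with constant $M$. Moreover $|C_j|\ge1/M$ and $|C_1+\dots+C_q|\ge1/M$.

(ii) Each $\phi_j$ is twice continuously differentiable, with $1/4\le\phi_j\le3/4$, $|\phi_j'|\le M$ and $|\phi_j''|\le M$.

(iii) $\phi_{j+1}-\phi_j\ge\delta$ for $j<q$, and $\phi_q-\phi_1\le Mn^{-2/3}$.

Let $\mathcal P_n(Q,\delta)$ be the subclass with *parallel* curves, in which each gap $d_j=\phi_{j+1}-\phi_j$ is a constant in $[\delta,M\delta]$. For a fixed $0<\eta<1/2$, define the minimax risks

$$R_n(Q,\delta)=\inf_{\hat q}\ \sup_{\mathcal F_n(Q,\delta)}P(\hat q\ne q),$$

$$R_n^*(Q,\delta)=\inf_{\hat q,\hat d}\ \sup_{\mathcal P_n(Q,\delta)}P\Big(\hat q\ne q\ \text{ or }\ \max_j|\hat d_j-d_j|>\eta\delta\Big).$$

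Probabilities refer to both the design and the errors. Estimators may depend on $M,Q,\sigma$ and $\delta$.

REMARK 1.1. A bump of length $n^{-1/3}$ and height $cn^{-2/3}$ added to a curve contains no design point with probability at least $1-c$. So no curve can be located to within $o(n^{-2/3})$. Condition (iii) places all the curves in a zone whose width is of the order of this unavoidable error.

Our results are collected in the following table.

| Problem | Risk tends to 0 if | Risk is at least $1/2-o(1)$ if |
|---|---|---|
| One curve or two: $R_n(2,\delta)$ | $n^{5/6}\delta\to\infty$ | $n^{5/6}\delta\to0$ |
| Counting: $R_n(3,\delta)$ | $n^{3/4}\delta\to\infty$ | $n^{3/4}(\log n)^{1/4}\delta\to0$ |
| Counting: $R_n(Q,\delta)$, $Q\ge4$ | $n^{3/4}\delta\to\infty$ | $n^{3/4}\delta\to0$ |
| Gaps: $R_n^*(Q,\delta)$, $Q\ge3$ | $n^{8/11}\delta\to\infty$ | $n^{8/11}\delta\to0$ |

For example, take three parallel curves with jumps $1,-1,1$ and gaps $\delta$ and $2\delta$. If $n^{-3/4}\ll\delta\ll n^{-8/11}$, we can tell that there are exactly three curves, but not which gap is the wider. If $n^{-8/11}\ll\delta\ll n^{-2/3}$, we can estimate both gaps with relative error $o(1)$, although the uncertainty in the position of the zone far exceeds its width.

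The reason is that the cross-section of the zone is observed many times, each time with an unknown vertical shift. Features that do not depend on the shift can be accumulated along the zone. Single observations reveal an intermediate level, pairs reveal the number of jumps, and triples reveal the whole cross-section.

The use of shift-invariant correlations up to the third order comes from speckle imaging (Lohmann *et al.*, 1983). In multi-reference alignment, the order of the first informative correlation is known to govern the rate (Bandeira *et al.*, 2019; Perry *et al.*, 2019). There the shifts are independent and each copy of the signal is seen in full. Here the shift is a smooth unknown function, and each copy is seen at only one point. This changes the exponents and calls for a different lower bound argument. Super-resolution of point sources (e.g. Batenkov *et al.*, 2021) is also related, but there the obstacle is a known band limit.

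Two further ingredients are classical. The exponent $5/6$ is familiar from estimating the area of a planar set (Korostelev and Tsybakov, 1993; Gayraud, 1997; Baldin and Reiss, 2016). Our count uses the fact that the slope of a covariogram at the origin measures the boundary (Matheron, 1975).

Section 2 treats counting, Section 3 treats the gaps, and Section 4 gives the lower bounds. The longer proofs are in the Appendix.

## 2. Counting the Jump Location Curves

From now on $A$ and $c$ denote positive constants which depend only on $M,Q,\sigma$ and may change from line to line. The sample size is large, and all limits are uniform over the class concerned.

We begin with a pilot estimator of the position of the zone. It is an RDKE with thin sheared windows, applied at several widths. Let $K=K_n\to\infty$ with $K\le\log n$. In a theorem with hypothesis $n^\alpha\delta\to\infty$, we take

$$K=\min\{\log n,(n^\alpha\delta)^{1/2}\}.$$

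Put $h=1/\lfloor(n/K)^{1/3}\rfloor$, so that $K\le nh^3\le2K$. Divide $[0,1]$ into intervals $J$ of length $h$. Let $J^-$ and $J^+$ be the first and last quarters of $J$, and let $J^\circ$ be its middle third. The *widths* are the numbers $p=p_0,2p_0,4p_0,\dots,\bar p$, where $p_0=2Mh^2$ and $h\le\bar p<2h$.

A linear function $\ell$ on $J$ is *admissible* if $|\ell'|\le M$ and $1/5\le\ell\le4/5$. Let $\ell^p$ be the linear function obtained by rounding the two end values of $\ell$ down to multiples of $p$. Define

$$D^\pm(\ell,p)=\frac4{nhp}\sum_{x_i\in J^\pm}Z_i\big[I_{3p\le y_i-\ell(x_i)\le4p}-I_{3p\le\ell(x_i)-y_i\le4p}\big].$$

We say that $(\ell,p)$ is *accepted* if both $|D^\pm(\ell,p)|\ge1/(2M)$.

On each $J$, choose an admissible $\hat\ell$ such that $(\hat\ell^p,p)$ is accepted for all widths $p\ge p'$, with the width $p'$ as small as possible. If there is none even for $p'=\bar p$, put $\hat\ell=1/2$. The levels on the two sides of the zone are estimated by

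$$\hat a_\pm=\frac4{nh^2}\sum_{x_i\in J^-}Z_i\,I_{30h\le\pm(y_i-\hat\ell^{\bar p}(x_i))\le31h}.$$

Put $B=24Mh^2$, and call $J$ *good* if $|\phi_j-\hat\ell|\le B$ on $J$ for every $j$. The following theorem is proved in the Appendix.

THEOREM 2.1. *Assume (A\*), and let $f\in\mathcal F_n(Q,\delta)$.*

*(a) Each $J$ is good with probability at least $1-Ae^{-cK}$.*

*(b) With probability tending to one, for all $J$, all $x\in J$ and all $y$ with $|y-\hat\ell(x)|\le h$,*

$$|g(x,y)-\hat a_-|+\Big|g(x,y)+\sum_jC_j(x)-\hat a_+\Big|\le An^{-1/7}.$$

By (a), the proportion of good intervals in any nonrandom collection of intervals tends to one in probability. On a good interval, the mean value theorem and (ii) give

$$|\phi_j'-\hat\ell'|\le2B/h+Mh\le Ah.\qquad\ldots(2.1)$$

The sums below involve only design points whose abscissae are within $h/24$ of some $J^\circ$. No cell meets both this region and the region used by the pilot. Hence we may condition on the pilot without changing the law of the observations in these sums. All means and variances in Sections 2 and 3 are conditional in this sense, and are computed by Lemma 1 of the Appendix. We write $u=y-\hat\ell(x)$ and $u_i=y_i-\hat\ell(x_i)$.

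THEOREM 2.2. *Assume (A\*). If $\delta\le n^{-2/3}$ and $n^{5/6}\delta\to\infty$, then $R_n(2,\delta)\to0$.*

PROOF. On $J$, let $P_J(t)=(t-\hat a_-)^2(t-\hat a_+)^2$ and $T_J=P_J-\sigma^2P_J''/2+3\sigma^4$. Then $ET_J(t+\varepsilon_1)=P_J(t)$. Put

$$U=\frac1{n\delta}\sum_J\ \sum_{x_i\in J^\circ,\ |u_i|\le B}T_J(Z_i).$$

We may suppose that the event in Theorem 2.1(b) holds and that at least three quarters of the intervals are good. Then

$$\operatorname{Var}U\le\frac{AB}{n\delta^2}\le\frac{AK}{(n^{5/6}\delta)^2}\to0.$$

If $q=1$, then $0\le P_J(f)\le An^{-2/7}$ on the region of summation. So $0\le EU\le ABn^{-2/7}/\delta\le AKn^{-20/21}/\delta\to0$.

If $q=2$, then $P_J(f)\ge0$ everywhere, and $P_J(f)\ge(2M)^{-4}$ between the two curves over a good interval. So $EU\ge(2M)^{-4}/4$. We take $\hat q=2$ when $U>(2M)^{-4}/8$, and $\hat q=1$ otherwise. ∎

REMARK 2.1. For any $Q$, the same test separates $q=1$ from $q\ge2$ if all jumps have the same sign. With jumps $1,-1,1$, however, there is no intermediate level to detect.

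In general we count the close pairs of design points that lie on different levels. Each curve separates nearly the same expected number of such pairs.

THEOREM 2.3. *Assume (A\*). If $\delta\le n^{-2/3}$ and $n^{3/4}\delta\to\infty$, then $R_n(Q,\delta)\to0$ for every fixed $Q$.*

PROOF. Let $\Omega=M\sqrt{32Q}$ and $\psi(t)=1-\{\sin(\Omega t)/(\Omega t)\}^2$. Then

$$0\le\psi(t)\le\min(1,At^2),\qquad\psi(t)\ge1-\frac1{8Q}\ \text{ for }|t|\ge\frac1{2M}.\qquad\ldots(2.2)$$

We have $\psi(t)=1-\int\cos(\omega t)\,d\kappa(\omega)$, where $\kappa$ is the symmetric triangular law on $[-2\Omega,2\Omega]$. Hence the bounded function

$$T(z)=1-\int e^{\sigma^2\omega^2}\cos(\omega z)\,d\kappa(\omega)$$

satisfies $ET(t+\varepsilon_2-\varepsilon_1)=\psi(t)$.

Put $\tau=\delta/(Kh)$. Then $\delta\le\tau$ and $n^{-1/2}\ll\tau\le h/K$. Define

$$U=\frac{32}{n^2\tau\delta^2}\sum T(Z_{i'}-Z_i),$$

where the sum is over the pairs $(i,i')$ such that

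$$x_i\in\textstyle\bigcup_JJ^\circ,\quad|u_i|\le2B,\quad\tau\le x_{i'}-x_i\le2\tau,\quad\delta/4\le u_{i'}-u_i\le\delta/2.$$

This set of pairs of points has measure at most $AB\tau\delta$. When one point is fixed, the other ranges over an area at most $\tau\delta\le1/n$. So Lemma 1 gives

$$\operatorname{Var}U\le\frac{AB}{n^2\tau\delta^3}\le\frac{AK^2}{(n^{3/4}\delta)^4}\to0,$$

$$EU=\frac{32}{\tau\delta^2}\sum_J\int_\tau^{2\tau}\!\!\int_{\delta/4}^{\delta/2}G_J(t,v)\,dv\,dt,\qquad\ldots(2.3)$$

where

$$G_J(t,v)=\int_{J^\circ}\int_{-2B}^{2B}\psi\Big(f\big(x+t,\hat\ell(x+t)+u+v\big)-f\big(x,\hat\ell(x)+u\big)\Big)du\,dx.$$

If no curve separates the two points, the integrand is at most $A\tau^2$. Such pairs contribute at most $AhB\tau^2=o(h\delta)$ to $G_J$.

Let $e_j$ be $\phi_j-\hat\ell$ truncated to $[-3B,3B]$. Apart from end points, the $j$th curve separates the two points exactly when $u$ lies between $e_j(x+t)-v$ and $e_j(x)$. The total variation of $e_j$ on $J$ is at most $6B$. Indeed, either $e_j$ is monotone, or $\phi_j'-\hat\ell'$ has a zero in $J$ and is therefore bounded by $Mh$. It follows that

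$$\int_{J^\circ}|e_j(x+t)-e_j(x)|\,dx\le6Bt\le Ah\delta/K.$$

Hence $0\le G_J(t,v)\le(hv/3)(q+o(1))$ for every $J$, whether good or not.

If $J$ is good, (2.1) shows that the $q$ intervals of separating values of $u$ have lengths $v+O(\delta/K)<\delta$. Their upper end points $e_j(x)$ are at least $\delta$ apart. So they are disjoint, and they lie in $[-2B,2B]$. On the $j$th interval the argument of $\psi$ is $C_j(x)+o(1)$. By (2.2), $G_J(t,v)\ge(hv/3)(q-1/8-o(1))$.

Since $\int_{\delta/4}^{\delta/2}v\,dv=3\delta^2/32$, formula (2.3) yields $q-1/8-o_P(1)\le EU\le q+o(1)$. The integer nearest to $U$ therefore equals $q$ with probability tending to one. ∎

## 3. Estimating the Gaps between Parallel Curves

Over a horizontal distance much smaller than $\sqrt\delta$, the curves are straight to within $o(\delta)$. A second difference of the heights of three points then removes both the unknown position and the unknown slope of the zone. We use this to recover the cross-section.

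THEOREM 3.1. *Assume (A\*). If $\delta\le n^{-2/3}$ and $n^{8/11}\delta\to\infty$, then $R_n^*(Q,\delta)\to0$ for every fixed $Q$ and $\eta$. The ordered magnitudes $C_1(0),\dots,C_q(0)$ can also be estimated consistently, uniformly over $\mathcal P_n(Q,\delta)$.*

PROOF. Put $t_j=(\phi_j-\phi_1)/\delta$ and $c_j=C_j(0)$. We first estimate the numbers

$$m_r=\sum_{j_1,j_2,j_3}c_{j_1}c_{j_2}c_{j_3}\Big(t_{j_2}-\frac{t_{j_1}+t_{j_3}}2\Big)^r,\qquad r=0,\dots,2Q-1.$$

Let $\tau=\sqrt\delta/K$, so that again $n^{-1/2}\ll\tau\le h/K$. In this proof the subscripts $1,2,3$ refer to the members of a triple of points. Let $\mathcal X$ be the set of $(x_1,x_2,x_3)$ such that $x_2\in J^\circ$ for some $J\subset[0,1/K]$, and both $x_2-x_1$ and $x_3-x_2$ lie in $[\tau,\tau+\tau/K]$. Its volume satisfies $|\mathcal X|\ge c\delta/K^5$. Put

$$\lambda=\frac{x_3-x_2}{x_3-x_1}=\frac12+O(1/K),\qquad v=u_2-\lambda u_1-(1-\lambda)u_3.$$

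Fix a smooth function $\chi$ which equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define

$$W_r=\Big(\frac v\delta\Big)^r\chi\Big(\frac v{MQ\delta}\Big)\chi\Big(\frac{u_2}B\Big)\chi\Big(\frac{u_3-u_1}{h\sqrt\delta}\Big),\qquad U_r=-\frac1{n^3|\mathcal X|}\sum Z_1Z_2Z_3\,\frac{\partial^3W_r}{\partial u_1\partial u_2\partial u_3}.$$

The sum is over all triples of observations whose abscissae lie in $\mathcal X$.

Since $B\ge\delta$ and $h\sqrt\delta\ge\delta$, the third derivative is bounded by $A\delta^{-3}$. It vanishes outside a set of triples of measure at most $A|\mathcal X|Bh\delta^{3/2}$. The sections of this set with two points fixed have measure at most $A\tau\delta\le A/n$. Those with one point fixed have measure at most $A\tau^2h\delta^{3/2}\le A/n^2$. By Lemma 1,

$$\operatorname{Var}U_r\le\frac{ABh\delta^{3/2}}{n^3|\mathcal X|\delta^6}\le\frac{AK^6}{n^4\delta^{11/2}}=\frac{AK^6}{(n^{8/11}\delta)^{11/2}}\to0.\qquad\ldots(3.1)$$

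Let $\mu_x$ be the distributional derivative of $u\mapsto f(x,\hat\ell(x)+u)$. It consists of atoms of mass $C_j(x)$ at $\phi_j(x)-\hat\ell(x)$ and a part with density bounded by $M$. Lemma 1 and integration by parts in each $u$ give

$$EU_r=\frac1{|\mathcal X|}\int_{\mathcal X}\Big[\iiint W_r\,d\mu_{x_1}d\mu_{x_2}d\mu_{x_3}\Big]dx_1dx_2dx_3.\qquad\ldots(3.2)$$

The expression in brackets is always bounded. When two of the $u$'s are fixed, $W_r$ is supported in an interval of length $A\delta$ in the third. So every term involving a density part is $O(\delta)$.

Now let $J$ be good, and consider the three atoms belonging to the curves $j_1,j_2,j_3$. At these atoms $|u_2|\le B$. By (2.1) and the inequality $\sqrt\delta/h\le K^{-1/3}$, we also have $|u_3-u_1|\le Ah\tau+MQ\delta=o(h\sqrt\delta)$. The combination defining $v$ annihilates linear functions of $x$, and applied to $\phi_1$ it gives $O(\tau^2)$. Hence

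$$v/\delta=t_{j_2}-(t_{j_1}+t_{j_3})/2+O(1/K).$$

All three factors $\chi$ therefore equal one. Since $C_j(x)=c_j+O(1/K)$, the bracket in (3.2) is $m_r+o(1)$. Theorem 2.1(a) and (3.1) now show that $U_r-m_r\to0$ in probability.

It remains to recover $\vartheta=(q;c_1,\dots,c_q;t_1,\dots,t_q)$ from the $m_r$. Let $\Theta$ be the compact set defined by

$$1\le q\le Q,\quad1/M\le|c_j|\le M,\quad\Big|\sum_jc_j\Big|\ge1/M,\quad t_1=0,\quad1\le t_{j+1}-t_j\le M,$$

with different values of $q$ forming separate components. Put $L(z)=\sum_jc_je^{t_jz}$. Then $m_r$ is the $r$th derivative at zero of $L(z)L(-z/2)^2$. In particular $m_0$ determines $L(0)\ne0$. Write $\log\{L(z)/L(0)\}=\sum_{r\ge1}b_rz^r$ near zero. Then

$$\log\{L(z)L(-z/2)^2/m_0\}=\sum_{r\ge1}\{1+2(-1/2)^r\}\,b_rz^r.$$

The factor in braces is nonzero for $r\ge2$. So $m_0,\dots,m_{2Q-1}$ determine $b_2,\dots,b_{2Q-1}$.

Suppose that two elements of $\Theta$ have the same $m_r$. Translate one of the two signed measures with masses $c_j$ at $t_j$ so that the coefficients $b_1$ also agree. The two measures then have equal moments of orders $0,\dots,2Q-1$. Their difference has at most $2Q$ atoms, so it vanishes by the nonsingularity of the Vandermonde matrix. As $t_1=0$ for both, the two elements coincide.

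Thus $\vartheta\mapsto(m_r)$ is continuous and one-to-one on $\Theta$, and its inverse is uniformly continuous. A minimizer of $\max_r|U_r-m_r(\vartheta)|$ over $\Theta$ is therefore uniformly consistent. We take $\hat d_j=\delta(\hat t_{j+1}-\hat t_j)$. ∎

## 4. Lower Bounds

We attach two different cross-sections to the same random curve. By a *profile* we mean a left-continuous step function $F$ with values in $\{0,1,2\}$, which has at most four jumps, all in $[-4,4]$, and vanishes to the left of them. For $a=1,2$, let $\mu_a$ be the distributional derivative of $I_{F=a}$. Two profiles $F^0,F^1$ *agree to order* $s$ if

$$\int t^r\,d\mu_a^0(t)=\int t^r\,d\mu_a^1(t),\qquad a=1,2,\quad r=0,\dots,s.$$

Write $H_z(t)=I_{t>z}$. We use four pairs of profiles.

| Pair | $F^0$ | $F^1$ | Agree to order |
|---|---|---|---|
| I | $2H_0$ | $H_0+H_1$ | 0 |
| II | $H_0$ | $H_{-1}-H_0+H_1$ | 1 |
| III | $H_{-3}-H_{-1}+2H_0$ | $H_{-4}-H_{-3}+H_{-1}+H_0$ | 2 |
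| IV | $H_{-2}-H_{-1}+H_1$ | $H_{-1}-H_1+H_2$ | 2 |

In pair III both measures $\mu_2$ are the unit mass at zero, and both measures $\mu_1$ have moments $0,-2,8$. In pair IV the two measures $\mu_1$ are reflections of each other, with moments $1,0,4$.

Let $\zeta$ be a smooth function with $0\le\zeta\le1$ which equals one on $[-3/4,3/4]$ and vanishes outside $[-1,1]$. Let $\xi_{jr}$, for $j\in\mathbb Z$ and $r=0,1,2$, be i.i.d. with a fixed infinitely differentiable density supported in $[-1,1]$. Put

$$\Phi(x)=\sum_j\zeta(x-j)\{\xi_{j0}+\xi_{j1}(x-j)+\xi_{j2}(x-j)^2\}.$$

Then $|\Phi|\le6$, and $\Phi'$ and $\Phi''$ are bounded by constants. Let

$$k=2\lceil n^{1/3}\rceil,\qquad b=c_0k^{-2},\qquad\phi(x)=\tfrac12+b\,\Phi(kx),\qquad\gamma=\delta/b,$$

where $0<c_0\le1$ is so small that $\phi$ always satisfies (ii). For $\iota=0,1$, let $P^\iota$ be the law of the data when $f(x,y)=F^\iota((y-\phi(x))/\delta)$, averaged over $\phi$. The next theorem is proved in the Appendix.

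THEOREM 4.1. *Assume (A\*), and let $\gamma\le1/4$. For large $n$, the total variation distance satisfies*

$$\mathrm{TV}(P^0,P^1)^2\le An^{1/3}\rho(\gamma),$$

*where $\rho(\gamma)$ equals $\gamma^2$, $\gamma^4\log(1/\gamma)$, $\gamma^4$ and $\gamma^{11/2}$ for pairs I, II, III and IV respectively.*

THEOREM 4.2. *Assume (A\*). Then $\liminf R_n(Q,\delta)\ge1/2$ in each of the following cases:*

*(a) $Q\ge2$ and $n^{5/6}\delta\to0$;*

*(b) $Q\ge3$ and $n^{3/4}(\log n)^{1/4}\delta\to0$;*

*(c) $Q\ge4$ and $n^{3/4}\delta\to0$.*

*Moreover, $\liminf R_n^*(Q,\delta)\ge1/2$ if $Q\ge3$, $\eta<1/2$ and $n^{8/11}\delta\to0$.*

PROOF. Use pairs I, II, III and IV for the four assertions. Since $\gamma$ is of order $n^{2/3}\delta$, in each case $n^{1/3}\rho(\gamma)\to0$. So every test between $P^0$ and $P^1$ has an error probability at least $1/2-o(1)$ under one of them.

For large $n$ all the surfaces involved belong to $\mathcal P_n(Q,\delta)$, with $g=0$. In the first three pairs the numbers of curves are $1$ and $2$, $1$ and $3$, and $3$ and $4$. In pair IV the gaps are $(\delta,2\delta)$ and $(2\delta,\delta)$. In every case a successful estimate identifies the hypothesis. ∎

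REMARK 4.1. These bounds hold even when $g$ is known, the curves are parallel and only two known cross-sections are possible. The difficulty lies in the unknown course of the zone.

REMARK 4.2. Qiu's assumption (A) alone is not enough for Theorems 2.2, 2.3 and 3.1. A regular grid satisfies it, and any number of horizontal curves can be hidden between two adjacent rows.

REMARK 4.3. Several questions remain open. For counting with $Q=3$, our bounds differ by the factor $(\log n)^{1/4}$. We have not treated zones whose jumps sum to zero, or the estimation of gaps between curves that are not parallel. All results are asymptotic, and we have made no numerical study.

## Appendix

LEMMA 1. *Assume (A\*), and let $|f|\le A$ and $r\le3$. Let $\mathcal E$ be a set of $r$-tuples of points of the square whose mutual distances exceed $Mn^{-1/2}$. Suppose that every section of $\mathcal E$ obtained by fixing $s$ of the points, $1\le s<r$, has measure at most $An^{s-r}$. Let $H$ be a function of $r$ observations with*

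$$|H|\le\beta\,I_{(X_1,\dots,X_r)\in\mathcal E}\prod_{l=1}^r(1+|Z_l|)^4,$$

*and let $S$ be its sum over all ordered $r$-tuples of distinct observations. Then*

$$ES=n^r\int_{\mathcal E}E(H\mid X_1,\dots,X_r)\,dX_1\cdots dX_r,\qquad\operatorname{Var}S\le A\beta^2n^r|\mathcal E|.$$

PROOF. The densities of the design points sum to $n$, and the points of a tuple in $\mathcal E$ lie in different cells. This gives the mean.

Two tuples with no common index give independent terms. For overlapping tuples, bound the covariance of their terms $H$ and $H'$ by $E|HH'|+E|H|E|H'|$. All conditional moments of the $Z_i$ are bounded. Fix the first tuple and the pattern in which $s\ge1$ indices are shared. Whatever the positions of the shared points, the probabilities that the second tuple lies in $\mathcal E$, summed over its other indices, total at most $n^{r-s}An^{s-r}=A$. So the covariances involving a given first tuple total at most $A\beta^2$ times the probability that this tuple lies in $\mathcal E$. These probabilities sum to $n^r|\mathcal E|$. ∎

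The next lemma is the source of the exponents $4$ and $11/2$ in Theorem 4.1.

LEMMA 2. *Let $(x_i,w_i)$, $i=1,\dots,m$, be independent random points of $[-1,1]\times\mathbb R$ whose laws have density at most $w^{-2}$ on $\{|w|\ge1\}$. Let $W_1\ge W_2\ge W_3$ be the three largest of the $|w_i|$, with missing values taken as zero. Put $S=\sum_iw_i(1,x_i,x_i^2)$. Then for $L\ge1$, $t\ge2mL$ and $t'\ge1$,*

$$P(\|S\|_\infty\le L,\ t\le W_1<2t)\le Am^4L^2t^{-4},\qquad\ldots(A.1)$$

$$P(\|S\|_\infty\le L,\ t\le W_1<2t,\ t'\le W_3<2t')\le Am^5L^3t^{-4}t'^{-3/2}.\qquad\ldots(A.2)$$

PROOF. On these events $|\sum w_i|\le L$, which forces $W_2\ge t/(2m)\ge1$. At the cost of a factor $m^2$ in (A.1), or $m^3$ in (A.2), suppose that the largest values have indices $1,2$, or $1,2,3$, in this order. Condition on the other points.

The joint density of the first two points is at most $4m^2t^{-4}$. The variable $w_1$ ranges over a set of length $2t$. Given the other $w$'s, the first coordinate of $S$ confines $w_2$ to an interval of length $2L$. The second coordinate then confines $(x_1,x_2)$ to an area at most $4L/t$. This proves (A.1).

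In (A.2), the density of the third point and the range of $w_3$ give a further factor $2/t'$. It is enough to show that, for fixed $w$'s, the permitted $(x_1,x_2,x_3)$ have volume at most $A(L/t)(L/t')^{1/2}$.

Two of $w_1,w_2,w_3$, say $w_i$ and $w_j$, have the same sign. Let $e$ be the unit vector whose $i$th and $j$th coordinates are proportional to $(w_j,-w_i)$ and whose remaining coordinate is zero. It is orthogonal to $(w_1,w_2,w_3)$. Along any line in direction $e$, the third coordinate of $S$ is a quadratic whose leading coefficient has modulus

$$\frac{|w_iw_j|(|w_i|+|w_j|)}{w_i^2+w_j^2}\ge\min(|w_i|,|w_j|)\ge t'.$$

So it lies in $[-L,L]$ on a set of length at most $A(L/t')^{1/2}$. The second coordinate of $S$ confines the component of $(x_1,x_2,x_3)$ along $(w_1,w_2,w_3)$ to an interval of length $2L/t$. The component in the remaining orthogonal direction is bounded. Fubini's theorem completes the proof. ∎

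**Proof of Theorem 2.1.** For a fixed region $G$ and integers $r\ge2$, we have $E|Z_iI_{X_i\in G}|^r\le r!A^rP(X_i\in G)$. Bernstein's inequality therefore gives

$$P\Big(\Big|\frac1{n|G|}\sum_{X_i\in G}Z_i-\frac1{|G|}\int_Gf\Big|>t\Big)\le2e^{-ct^2n|G|},\qquad0<t\le1.\qquad\ldots(A.3)$$

Call $(\ell,p)$ *regular* if both $D^\pm(\ell,p)$ are within $1/(4M)$ of their means. By (A.3), a fixed pair fails to be regular with probability at most $Ae^{-cnhp}$.

Let $\ell_*$ be the tangent to $\phi_1$ at the centre of $J$. It is admissible, and all the curves are within $p_0$ of it on $J$. We need two facts.

First, if $(\ell_*^p,p)$ is regular, then it is accepted. Indeed, all the curves are within $2p$ of $\ell_*^p$, so both means have modulus at least $1/M-8Mp$.

Second, if $(\ell^p,p)$ is regular and accepted, then

$$|\ell^p-\ell_*|\le10p\quad\text{and}\quad|\ell-\ell_*|\le11p\qquad\text{on }J.\qquad\ldots(A.4)$$

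To see this, note that both means have modulus at least $1/(4M)>8Mp$. So in each of $J^-$ and $J^+$ some curve comes within $4p$ of $\ell^p$. Thus the linear function $\ell^p-\ell_*$ has modulus at most $5p$ at a point of $J^-$ and at a point of $J^+$, which implies (A.4).

At width $\bar p$ there are at most $Ah^{-3}$ rounded lines, counting all intervals. They are all regular, except on an event of probability at most $Ah^{-3}e^{-cnh^2}\le Ae^{-K}$. Outside this event, the two facts show that (A.4) holds for $\hat\ell$ at width $\bar p$ on every $J$.

Now fix $J$. For each width $p$ there are at most $47^2$ rounded lines within $23p$ of $\ell_*$. All of these are regular, except with probability at most $\sum_pAe^{-cnhp}\le Ae^{-cK}$. Suppose that they are. Then $\ell_*$ is accepted at every width, and hence so is $\hat\ell$. If (A.4) holds for $\hat\ell$ at width $2p$, then $\hat\ell^p$ is within $23p$ of $\ell_*$. It is therefore regular, and (A.4) holds at width $p$. By induction $|\hat\ell-\ell_*|\le11p_0$, so $|\phi_j-\hat\ell|\le12p_0=B$. This proves (a).

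When (A.4) holds at width $\bar p$, all the curves are within $22h$ of $\hat\ell^{\bar p}$. The regions defining $\hat a_+$ and $\hat a_-$ then lie above and below all the curves. There are at most $Ah^{-3}$ possible regions, each of area $h^2/4$. Apply (A.3) to all of them with $t=n^{-1/7}$, noting that $t^2nh^2\ge n^{1/21}$. Since $g$ and the $C_j$ vary by at most $Ah$ over the distances involved, (b) follows. ∎

**Proof of Theorem 4.1.**

*Step 1. Reduction to a Poisson sample.* Outside the band $|y-1/2|\le7b$, the surface is nonrandom and is the same under both hypotheses. Suppose that we observe model (1.1) at the points of a Poisson process of intensity $2n$ in the band. We can then simulate the original data as follows.

Let $\pi_i$ be $n$ times the area of the part of $\Delta_i$ in the band. Then $\max_i\pi_i\le An^{-1/6}$, so $1-e^{-2\pi_i}\ge\pi_i$. If $\Delta_i$ contains Poisson points, then with probability $\pi_i/(1-e^{-2\pi_i})$ we report one of them, chosen at random, with its response. In all other cases we report a uniform point of $\Delta_i$ outside the band, with a simulated response. The result has the law required by (A\*). So it suffices to bound the distance between the Poisson experiments.

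Use the coordinates $kx$ and $(y-1/2)/b$, denoted again by $x$ and $y$. The intensity becomes $2nb/k\le1$, and the surface becomes $F^\iota((y-\Phi(x))/\gamma)$. Extend the process to $\mathbb R\times[-7,7]$.

*Step 2. Reduction to one block.* Let $V_j$ be i.i.d. uniform on $[-1/4,1/4]$, independent of everything else and unobserved. Put

$$\mathcal I_j=[\,j-\tfrac12+V_j,\ j+\tfrac12+V_{j+1}).$$

Start with the profile $F^0$ at every $x$. First change it to $F^1$ on $\mathcal I_j$ for the even $j\in[0,k]$. Then change it on $\mathcal I_j$ for the odd $j\in[0,k]$. The profile is now $F^1$ throughout $[0,k]$. By the triangle inequality, it suffices to bound the effect of each of the two changes.

For the change at indices of one parity, reveal all $\xi_{jr}$ of the other parity. This can only increase the distance. The data over the blocks $[j-1,j+1)$, with $j$ of the parity being changed, are now independent, because block $j$ involves only the unobserved variables $\xi_{j0},\xi_{j1},\xi_{j2},V_j,V_{j+1}$. At most $k$ blocks change their law. The squared total variation distance between product laws is at most the sum of the squared Hellinger distances, and hence at most the sum of the $\chi^2$ divergences, taken in either direction. So it suffices to prove $\chi^2\le A\rho(\gamma)$ for one block.

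Translate the block to $[-1,1]$. Subtract from $y$ the revealed part of $\Phi$, which is bounded by $3$, and enlarge the region of observation to $[-1,1]\times[-10,10]$. The curve is now $\zeta(x)(\xi_0+\xi_1x+\xi_2x^2)$. Under one law the profile is $F$ everywhere. Under the other it is $F'$ on the random interval $\mathcal I=\mathcal I_0$ and $F$ elsewhere. Here $(F,F')=(F^0,F^1)$ for the first change. As $k$ is even, $(F,F')=(F^1,F^0)$ for the second. Note that $\zeta=1$ on $\mathcal I$.

*Step 3. Removing the errors.* The number $N$ of points and their positions have the same law in both cases, and $N$ is Poisson with mean at most $40$. Let $p_a$ be the $N(a,\sigma^2)$ density. Given the positions, the responses have density

$$E\prod_{i=1}^N\Big[p_0(z_i)+\sum_{a=1}^2\{p_a(z_i)-p_0(z_i)\}I_{f(X_i)=a}\Big]\ \ge\ \prod_{i=1}^N\min_{0\le a\le2}p_a(z_i).$$

For $\mathbf a\in\{1,2\}^m$, let $D_{\mathbf a}(X_1,\dots,X_m)$ be the difference between the two probabilities that $f(X_i)=a_i$ for all $i\le m$. Expanding the product writes the difference of the two densities as a sum of $3^N$ terms. Each term is a product of functions of the $z_i$, multiplied by some $D_{\mathbf a}$ evaluated at a subset of the points.

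The integrals $\int p_a^2/\min_{a'}p_{a'}$ are finite. By the Cauchy–Schwarz inequality, the conditional $\chi^2$ divergence is therefore at most $A^N$ times the sum of these $D_{\mathbf a}^2$. Since $EA^N$ is bounded for every fixed $A$, it is enough to prove that

$$\int D_{\mathbf a}^2\,dX_1\cdots dX_m\le A^m\rho(\gamma)\qquad\text{for all }m\ge1\text{ and all }\mathbf a.\qquad\ldots(A.5)$$

Powers of $m$ will be absorbed in $A^m$.

*Step 4. Fourier transformation.* Let $\mu_a$ and $\mu_a'$ belong to $F$ and $F'$, and let $G$ be the indicator of $(0,15)$. For $|t|\le13$,

$$I_{F(t/\gamma)=a}=\int G(t-\gamma z)\,d\mu_a(z),$$

and similarly for $F'$. Use the right side to extend $D_{\mathbf a}$ to all $(y_1,\dots,y_m)\in\mathbb R^m$. Its Fourier transform in these variables is $\hat\nu(S)\,\Gamma\prod_i\hat G(\omega_i)$. Here $\nu$ is the law of $(\xi_0,\xi_1,\xi_2)$, and

$$w_i=\zeta(x_i)\omega_i,\qquad S=\sum_iw_i(1,x_i,x_i^2),$$

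$$\Gamma=E_{\mathcal I}\Big[\Big\{\prod_{x_i\in\mathcal I}\hat\mu_{a_i}'(\gamma w_i)-\prod_{x_i\in\mathcal I}\hat\mu_{a_i}(\gamma w_i)\Big\}\prod_{x_i\notin\mathcal I}\hat\mu_{a_i}(\gamma\omega_i)\Big].$$

We have $|\hat G(\omega)|^2\le A/(1+\omega^2)$, and $\hat\nu$ decreases faster than any power. By Plancherel's theorem, the left side of (A.5) is at most

$$A^m\sum_{L=1,2,4,\dots}L^{-10}\,E\big[|\Gamma|^2;\ \|S\|_\infty\le L\big],$$

where now the $x_i$ are uniform on $[-1,1]$, the $\omega_i$ are standard Cauchy, and all are independent. The points $(x_i,w_i)$ satisfy the hypothesis of Lemma 2. It remains to show that

$$E\big[|\Gamma|^2;\ \|S\|_\infty\le L\big]\le A^mL^6\rho(\gamma).\qquad\ldots(A.6)$$

*Step 5. Pairs I, II and III.* Write $\langle t\rangle=\min(1,|t|)$. If the profiles agree to order $s\le2$, then $|\hat\mu_a'(t)-\hat\mu_a(t)|\le A\langle t\rangle^{s+1}$. Hence

$$|\Gamma|\le A^m\langle\gamma W_1\rangle^{s+1}.\qquad\ldots(A.7)$$

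The event $W_1<2mL$ contributes at most $A^mL^6\gamma^{2s+2}$ to (A.6). Split the rest according to $t\le W_1<2t$, with $t=2mL,4mL,\dots$. By (A.1), it contributes at most

$$A^mL^2\sum_t\langle\gamma t\rangle^{2s+2}t^{-4}.$$

This sum is $O(\gamma^2)$, $O(\gamma^4\log(1/\gamma))$ and $O(\gamma^4)$ for $s=0,1,2$ respectively. This proves (A.6) for the first three pairs.

*Step 6. Pair IV.* Only the level $a=1$ matters, and we write $\mu=\mu_1$. The transform of the reflected measure $\mu_1'$ is the complex conjugate of $\hat\mu$. So

$$|\Gamma|\le A^mE_{\mathcal I}\Big|\operatorname{Im}\prod_{x_i\in\mathcal I}\hat\mu(\gamma w_i)\Big|.$$

By (A.7), the event $W_1<2mL$ contributes at most $A^mL^6\gamma^6$. Suppose now that $W_1\ge2mL$ and $\|S\|_\infty\le L$. Number the points so that $|w_1|\ge|w_2|\ge\cdots$, and put $Y=\max(1,W_3)\le W_1$. The first two coordinates of $S$ give

$$|w_1+w_2|\le2mLY,\qquad|x_1-x_2|\le4mLY/W_1.\qquad\ldots(A.8)$$

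Since $\mu$ has first moment zero, $|\operatorname{Im}\hat\mu(t)|\le A\langle t\rangle^3$. The function $\operatorname{Im}\{\hat\mu(t_1)\hat\mu(t_2)\}$ is bounded and vanishes when $t_1+t_2=0$. It is odd and has no linear term, so its gradient is at most $A\min(1,t_1^2+t_2^2)$. Therefore

$$|\operatorname{Im}\{\hat\mu(t_1)\hat\mu(t_2)\}|\le A\langle t_1+t_2\rangle\langle t_1\rangle^2,\qquad|t_2|\le|t_1|.\qquad\ldots(A.9)$$

The imaginary part of a product of at most $m$ bounded factors has modulus at most $A^m$ times the sum of the moduli of their imaginary parts. We apply this with points $1$ and $2$ combined into one factor whenever both lie in $\mathcal I$. There are three kinds of terms.

Each point with $i\ge3$ gives at most $A\langle\gamma Y\rangle^3$. The combined factor gives at most $AmL\langle\gamma Y\rangle\langle\gamma W_1\rangle^2$, by (A.8) and (A.9). Finally, $\mathcal I$ contains exactly one of $x_1,x_2$ with probability at most $4|x_1-x_2|$. By (A.8), this case gives on average at most

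$$AmL\,\frac Y{W_1}\langle\gamma W_1\rangle^3\le AmL\langle\gamma Y\rangle\langle\gamma W_1\rangle^2.$$

Together these bounds show that

$$|\Gamma|\le A^mL\langle\gamma Y\rangle\langle\gamma W_1\rangle^2.$$

Split according to $t\le W_1<2t$ as before, and according to $t'\le Y<2t'$, with $t'=1,2,4,\dots$ and $t'\le2t$. Use (A.1) when $t'=1$ and (A.2) otherwise. The contribution to (A.6) is at most

$$A^mL^5\sum_t\frac{\langle\gamma t\rangle^4}{t^4}\sum_{t'\le2t}\frac{\langle\gamma t'\rangle^2}{t'^{3/2}}\ \le\ A^mL^5\sum_t\frac{\langle\gamma t\rangle^4}{t^4}\,\gamma^2\min(t,1/\gamma)^{1/2}.$$

The last summand equals $\gamma^6t^{1/2}$ for $t\le1/\gamma$ and $\gamma^{3/2}t^{-4}$ for $t>1/\gamma$. Both geometric sums are $O(\gamma^{11/2})$. This proves (A.6) for pair IV, and with it the theorem. ∎

## References

BALDIN, N. and REISS, M. (2016). Unbiased estimation of the volume of a convex body, *Stochastic Processes and their Applications*, **126**, 3716-3732.

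BANDEIRA, A.S., NILES-WEED, J. and RIGOLLET, P. (2019). Optimal rates of estimation for multi-reference alignment, *Mathematical Statistics and Learning*, **2**, 25-75.

BATENKOV, D., GOLDMAN, G. and YOMDIN, Y. (2021). Super-resolution of near-colliding point sources, *Information and Inference*, **10**, 515-572.

BENGS, V., EULERT, M. and HOLZMANN, H. (2019). Asymptotic confidence sets for the jump curve in bivariate regression problems, *Journal of Multivariate Analysis*, **173**, 291-312.

GARLIPP, T. and MÜLLER, C.H. (2007). Robust jump detection in regression surface, *Sankhyā*, **69**, 55-86.

GAYRAUD, G. (1997). Estimation of functionals of density support, *Mathematical Methods of Statistics*, **6**, 26-46.

HALL, P. and RAIMONDO, M. (1998). On global performance of approximations to smooth curves using gridded data, *Ann. Statist.*, **26**, 2206-2217.

HENNEUSE, H. (2024). A geometric approach for multivariate jumps detection, arXiv:2410.03231.

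KIM, K. and OHN, I. (2026). Rate-optimal neural boundary detection from unlabeled noisy images, arXiv:2606.00715.

KOROSTELEV, A.P. and TSYBAKOV, A.B. (1993). *Minimax Theory of Image Reconstruction*, Lecture Notes in Statistics, **82**, Springer-Verlag: New York.

LOHMANN, A.W., WEIGELT, G. and WIRNITZER, B. (1983). Speckle masking in astronomy: triple correlation theory and applications, *Applied Optics*, **22**, 4028-4037.

MATHERON, G. (1975). *Random Sets and Integral Geometry*, New York: John Wiley.

PERRY, A., WEED, J., BANDEIRA, A.S., RIGOLLET, P. and SINGER, A. (2019). The sample complexity of multireference alignment, *SIAM Journal on Mathematics of Data Science*, **1**, 497-517.

QIU, P. (1997). Nonparametric estimation of jump surface, *Sankhyā* A, **59**, 268-294.
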